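\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newcommand{\TC}{\textsc{2-Choices}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Distributed Community Detection with Two Colors:\\
Nearly Tight Message Bounds for Beating Probability One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a $d$-regular graph with two expanding communities of $n$ nodes, in which every node has $b$ neighbors across the cut. Cruciani, Natale and Scornavacca proved that, if $b/d=O(n^{-1/2})$, the randomly initialized \TC{} dynamics gives the communities different colors with constant probability. We ask whether any dynamics with two colors can make this outcome likely. We require the communities to keep their colors for $n^2$ rounds, up to polylogarithmically many outliers.

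When the communities are cliques, we prove that every such dynamics needs $\widetilde\Omega(n+\sqrt n\,d/b)$ messages to succeed with probability $0.51$, whatever its sample size and update rule. We then construct a dynamics, depending only on $n$ and $b/d$, that succeeds with high probability using $\widetilde O(n+\sqrt n\,d/b)$ messages. It works whenever the nontrivial eigenvalues of the communities are polynomially small, $b/d\le 1/10$, and $b$ is at least polylogarithmic.

Thus sparser cuts are harder. Up to logarithmic factors, the density $n^{-1/2}$ assumed in the analysis of \TC{} is the threshold below which no two-color dynamics of quasi-linear cost beats a fair coin on two cliques.
\end{abstract}

\section{Introduction}

In a \emph{binary dynamics} each node of a network stores one of two colors and nothing else. In every round it reads the colors of $h$ random neighbors and updates its own, by a rule that is the same for all nodes and all rounds. The \TC{} dynamics has $h=2$: a node changes color when both samples disagree with it.

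Cruciani, Natale and Scornavacca~\cite{CNS} showed that this rule can detect communities. Their graphs are $d$-regular and have two communities of $n$ nodes, with $b$ cut edges at each node. They assume that $b/d=O(n^{-1/2})$ and that the nontrivial eigenvalues of the communities are $O(n^{-1/4})$. With constant probability, a random coloring then evolves in $O(\log n)$ rounds into one where the communities are nearly monochromatic in different colors, and it stays so for any polynomial time. They also observe that \TC{} fails with constant probability, because the two communities may choose the same color.

This leaves open whether a better rule could avoid the failure. The communities exchange about $bh$ messages per round, and they only have to agree on one bit. For cliques we determine the cost of this agreement up to logarithmic factors.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
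\textbf{Informal description of Theorems~\ref{thm:lower} and~\ref{thm:upper}.}
Start from a random coloring, and ask for a long-lasting separation with polylogarithmically many outliers. On two cliques joined by a regular cut, no binary dynamics succeeds with probability $0.51$ unless each node reads about $1+d/(b\sqrt n)$ colors. Up to logarithmic factors this many suffice, with high probability, for a rule that knows $n$ and $b/d$. The rule works for all communities with polynomially small nontrivial eigenvalues, provided that $\log^{30}n\le b\le d/10$.}}
\medskip

For instance, two cliques joined by a perfect matching require $n^{3/2-o(1)}$ messages. If a tenth of the edges of each node cross the cut, then $n\operatorname{polylog}n$ messages give exact recovery.

\subsection{Label propagation algorithms}

Label propagation algorithms~\cite{RAK} detect communities by repeated local updates of labels from a finite set. Kothapalli, Pemmaraju and Sardeshmukh~\cite{KPS} analyzed one on dense stochastic block models, starting from distinct labels. In~\cite{CNS}, high probability is obtained from $\Theta(\log n)$ parallel copies of \TC{}, so a label has $\Theta(\log n)$ bits. Averaging and eigenvector protocols~\cite{Find,MMM} handle dense cuts, but their nodes store numerical values. For two colors, Shimizu and Shiraga~\cite{SS19} found the cut densities below which \TC{} and \textsc{3-Majority} can keep the two blocks of a block model apart for exponential time from a suitable initial coloring.

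\subsubsection{Comparison with our result.}
These works study particular protocols. Theorem~\ref{thm:lower} covers every binary rule, including rules tailored to the graph. On two cliques with $b/d\le n^{-1/2-\epsilon}$, for a constant $\epsilon>0$, it bounds the success probability with $n^{1+o(1)}$ messages by $1/2+o(1)$, even if $n^{1-\epsilon}$ outliers are allowed. These graphs satisfy the hypotheses of~\cite{CNS}. Hence no binary rule of quasi-linear cost can raise the probability in their theorem to a constant above one half.

For rules that are monotone and treat the colors symmetrically, the bound $1/2$ is easy on every graph. The event that the first community has a red majority is increasing, and the event that the second has a blue majority is decreasing. By Harris' inequality~\cite{Harris}, both occur with probability at most $1/4$. Theorem~\ref{thm:upper} shows that general rules escape this bound. It also gives exact recovery at quasi-linear cost for $n^{-1/2}\log^{10}n\le b/d\le1/10$. This addresses the request for denser cuts in~\cite{CNS}, although with a different dynamics.

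\subsection{Computational dynamics}

Our class of rules is the one for which D'Archivio and Vacus~\cite{DV} proved a lower bound on bit dissemination in a well-mixed population. Their argument needs a constant sample size, whereas ours must handle polynomial ones. That non-monotone memoryless rules gain power from synchronous updates and large samples was shown for the minority dynamics~\cite{Minority,BGGR}.

Our construction uses three older ideas. It encodes a finite control in a piecewise linear map, in the spirit of~\cite{Moore,KCG}. For dense cuts it cancels the top eigenvector by a subtraction, as \textsc{Averaging} does~\cite{Find}. For sparse cuts it breaks symmetry by letting coin tosses decide who speaks and who listens, as is standard in radio and beeping networks (see, e.g.,~\cite{CK}). Here the control and the data are both stored in the \emph{fraction} of red nodes of a community. The step that meets the lower bound is to listen at a red fraction of order $h^{-2}$. There the community's own noise is small, and pairs of red samples are just frequent enough to amplify the signal from the cut.

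\section{Notation}

\begin{definition}[Clustered regular graph~\cite{Find}]
A simple $d$-regular graph is \emph{$(2n,d,b)$-clustered} if its nodes are partitioned into communities $V_1,V_2$ of size $n$ and each node has exactly $b$ neighbors outside its community. It is a \emph{two-clique graph} if both communities are cliques.
\end{definition}

We assume $b\ge1$ and write $a=d-b$ and $\beta=b/d$. Let $P$ be the transition matrix of the random walk on the graph, and let $\bar P_i$ be that of the subgraph induced by $V_i$. Let $\lambda$ be the largest absolute value of an eigenvalue of $\bar P_1$ or $\bar P_2$ on the vectors of mean zero. A two-clique graph has $d=n-1+b$ and $\lambda=1/(n-1)$.

\begin{definition}[Binary dynamics]
A \emph{binary dynamics with $h$ samples} is a pair of functions $g_{\rm red},g_{\rm blue}:\{0,\dots,h\}\to[0,1]$. In each round, all nodes independently sample $h$ neighbors uniformly with replacement. A node of color $\sigma$ that sees the opposite color $\bar\sigma$ exactly $j$ times changes color with probability $g_\sigma(j)$. The colors in round $0$ are independent and uniform.
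\end{definition}

\begin{definition}[Success]
A configuration is \emph{$K$-clustered} if one community has at most $K$ red nodes and the other has at most $K$ blue nodes. Its \emph{orientation} says which community is which. A run is a \emph{$(T,K)$-success} if the configurations in rounds $T,\dots,T+n^2$ are all $K$-clustered with the same orientation. Its \emph{message cost} is $2nhT$.
\end{definition}

In these terms, the analysis in~\cite{CNS} gives a constant probability of success with $h=2$, $T=O(\log n)$ and $K=O(\log n/\log\log n)$.

Logarithms are natural and $\ell=\log n$. A tilde hides powers of $\ell$. A prime marks the value of a random quantity in the next round. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$.

\section{Analysis of arbitrary binary dynamics}\label{sec:lower}

In one round the cut shifts the red fraction seen by a community by at most $\beta$, while random updates typically shift it by $n^{-1/2}$. So for $\beta\ll n^{-1/2}$ the communities should evolve almost independently. This reasoning fails for a nearly monochromatic community, which has little noise and can notice a single foreign sample. We show that a rule able to maintain a clustered configuration cannot use this information, because a community that is quiet enough to hear the cut can no longer change color in time.

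\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ such that the following holds for every two-clique graph and all $h,T,K\ge1$. Every binary dynamics with $h$ samples has a $(T,K)$-success with probability at most
\[
\frac12+C\eta^{2/3},\qquad\text{where}\quad \eta=\frac{hT\,(b+\sqrt K)}{\sqrt n}.
\]
\end{theorem}

\begin{proof}
There are three steps, whose proofs are in Appendix~\ref{app:lower}.
\begin{enumerate}
\item A rule that lets rare dissenters multiply cannot succeed (Lemma~\ref{lem:unstable}).
\item Under any other rule, a nearly monochromatic community keeps its majority until round $T$ (Lemma~\ref{lem:trap}).
\item Until it is nearly monochromatic, a community behaves almost as if the cut were absent (Lemma~\ref{lem:decouple}).
\end{enumerate}
We may assume that $\eta$ is below a small absolute constant, which also makes $n$ large. Put
\[
\gamma=\frac{K+b}{n},\qquad p_{\rm hi}=\frac1{4h^2T},\qquad p_{\rm lo}=\eta^{2/3}p_{\rm hi}.
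\]
Since $n\le d\le 2n$, we have
\begin{equation}\label{eq:small}
h^2T^2\gamma\le\eta^2,\qquad n\beta^2h^2T^2\le\eta^2,\qquad \max\{\beta,K/n\}\le\gamma\le p_{\rm lo}.
\end{equation}

Near unanimity on a color $\sigma$, three numbers govern the dissenters:
\[
\alpha=g_\sigma(0),\qquad \rho=h\,g_\sigma(1),\qquad \delta=g_{\bar\sigma}(h).
\]
They are the rates at which dissenters appear spontaneously, reproduce, and disappear. Call $\sigma$ \emph{stable} if $\alpha\le 8K/n$ and $\rho\le\delta+1/T$. A stable color has $\rho\le2$.

\begin{lemma}[Stability is necessary]\label{lem:unstable}
If some color is not stable, a $(T,K)$-success has probability at most $8T/n\le 8\eta$.
\end{lemma}

From now on both colors are stable. A community \emph{decides} in the first round in which one of the colors has fraction at most $p_{\rm lo}$ in it. Its \emph{decision} is the other color.

\begin{lemma}[Decisions last]\label{lem:trap}
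Suppose that a community has just decided $\sigma$. Given the past, the probability that its fraction of $\bar\sigma$ exceeds $p_{\rm hi}$ within the next $T$ rounds is $O(\eta^{2/3})$.
\end{lemma}

Define the \emph{screened process} by making the nodes of an undecided community sample only their neighbors inside that community. After deciding, a community follows the original dynamics.

\begin{lemma}[Decoupling]\label{lem:decouple}
The laws of rounds $0,\dots,T$ of the original and the screened process are at total variation distance $O(\eta^{2/3})$.
\end{lemma}

In the screened process the two communities, each stopped at its decision, are independent and identically distributed. Let $u$ and $v$ be the probabilities that one of them decides red and blue, respectively, by round $T$. They make opposite decisions by round $T$ with probability $2uv\le1/2$. By Lemma~\ref{lem:decouple}, this probability is at most $1/2+O(\eta^{2/3})$ in the original process.

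In a success both communities have decided by round $T$, because $K/n\le p_{\rm lo}$. By Lemma~\ref{lem:trap} and $p_{\rm hi}\le1/4$, the probability that a decision made by round $T$ differs from the majority in round $T$ is $O(\eta^{2/3})$. The theorem follows.
\end{proof}

\section{Distributed label propagation via a clock in the color density}\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $\kappa>0$. For every large $n$ and every $\beta\in[1/(2n),1/10]$ there is a binary dynamics with
\[
h=\Big\lceil \ell^{10}\Big(1+\frac1{\beta\sqrt n}\Big)\Big\rceil
\]
samples that has the following properties on every $(2n,d,b)$-clustered graph with $b/d=\beta$ and $\lambda\le n^{-\kappa}$, except with negligible probability.
\begin{enumerate}
\item \emph{Dense cut.} If $\beta\ge\ell^{10}/\sqrt n$, the run is a $(T,0)$-success with $T=O(\ell^3)$.
\item \emph{Sparse cut.} If $\beta<\ell^{10}/\sqrt n$ and $b\ge\ell^{30}$, the run is a $(T,K)$-success with $T=O(\ell^5)$ and $K=O(\ell^{40})$.
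\end{enumerate}
In both cases the clustering persists for any fixed polynomial number of rounds.
\end{theorem}

We have not optimized the powers of $\ell$.

\begin{proof}
We first describe the components, then assemble them for each kind of cut. The lemmas are proved in Appendix~\ref{app:upper}.

\paragraph{Fields and noise.}
Let $x$ be the indicator vector of the red nodes in some round, and call $q=Px$ the \emph{field}. The fraction $s$ of red samples of node $v$ has law $\Bin(h,q_v)/h$. The \emph{profile} $\pi$ is the expectation of $x$ given the earlier rounds, and the \emph{noise} is $\zeta=x-\pi$. In round $0$ we have $\pi\equiv1/2$. Let $z_i,m_i,\xi_i$ be the averages of $q,\pi,\zeta$ over $V_i$. By regularity,
\begin{equation}\label{eq:mean}
z=M(m+\xi),\qquad M=\begin{pmatrix}1-\beta&\beta\\ \beta&1-\beta\end{pmatrix}.
\end{equation}
By Bernstein's inequality (Appendix~\ref{app:tools}), except with negligible probability, all $v$ and $i$ satisfy
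\begin{equation}\label{eq:typical}
|(P\zeta)_v|\le\ell\sqrt{\frac{\max\{(P\pi)_v,\ell^2/d\}}{d}},\qquad
|(M\xi)_i|\le\ell\sqrt{\frac{\max\{(Mm)_i,\ell^2/n\}}{n}}.
\end{equation}
We discard the runs in which \eqref{eq:typical} fails in one of the polynomially many rounds considered. Since $n/a=\operatorname{tr}\bar P_1^2\le1+n\lambda^2$, we have $a=n^{\Omega(1)}$. So the two bounds are at most $\ell/\sqrt d=n^{-\Omega(1)}$ and $\nu:=\ell/\sqrt n$.

To measure how far a vector is from constant on $V_i$, let $r=\kappa\ell/3$ and
\[
[f]_i=\min_{t\in\mathbb R}\Big(\frac1n\sum_{v\in V_i}|f_v-t|^r\Big)^{1/r}.
\]

\begin{lemma}[Flatness]\label{lem:flat}
On $V_i$, every entry of $f$ is within $O([f]_i)$ of the average. Applying an $L$-Lipschitz function to the entries multiplies $[f]_i$ by at most $L$. Moreover,
\[
[Pf]_i\le[f]_i/100+\beta[f]_{3-i}.
\]
\end{lemma}

The noise also supplies the coin tosses. A window of consecutive rounds $t,t+1,\dots$ is \emph{lucky for signs $(\sigma_1,\sigma_2)$} if, for both $i$, we have $\sigma_i\sqrt n\,\xi_i\in[100,110]$ in round $t$, and $\sqrt n\,|\xi_i|\le2j$ in each later round $t+j$ of the window.

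\begin{lemma}[Lucky windows]\label{lem:luck}
If the profile in round $t$ lies in $[0.01,0.99]$, then, given the earlier rounds and any signs chosen from them, the window is lucky with probability at least an absolute constant $c_0>0$.
\end{lemma}

We use this together with
\begin{equation}\label{eq:discount}
\sum_{j\ge1}2j\,L^{-j}\le12\qquad(L\ge3/2).
\end{equation}
Thus, in a linear recursion with multiplier $L$, the first noise term of a lucky window outweighs all later ones.

\paragraph{Cells.}
Let $w=\ell^{-4}$. A \emph{cell} is an interval $[c-3w,c+3w]$. We use $O(\ell^3)$ disjoint cells, whose total length is $o(1)$. A node $v$ whose sample fraction $s$ lies in the cell with center $c$ becomes red with a probability given by the type of the cell:
\begin{center}
\begin{tabular}{ll}
\emph{idle cell} & a fixed output,\\
\emph{switch} & one fixed output if $s>c$, and another if $s\le c$,\\
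\emph{amplifier} & $c^+ +\clip(2(s-c))$,\\
\emph{subtractor} & $c^+ +(x_v-s)/4$.
\end{tabular}
\end{center}
Here $c^+$ is the center of a designated next cell, and $\clip$ truncates to $[-w,w]$. For values of $s$ on which we specify nothing, the rule is arbitrary.

Community $V_i$ \emph{sits in} the cell with center $c$ if $[q]_i\le\ell^{-6}$ and its \emph{offset} $y_i=z_i-c$ satisfies $|y_i|\le3w/2$. The cell acts as a program counter and the offset as a register. We omit negligible additive errors from the formulas. Each estimate below magnifies them by at most a polynomial factor.

\begin{lemma}[One round in a cell]\label{lem:cell}
Suppose that $V_i$ sits in a cell, with $|y_i|\ge w/5$ if it is a switch. For an idle cell or a switch, the next profile on $V_i$ is the corresponding constant output. For an amplifier, $|m_i'-c^+|\le w$ and
\begin{equation}\label{eq:amp}
m_i'-c^+=\begin{cases}
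2y_i&\text{if }|y_i|\le w/3,\\
w\sgn y_i&\text{if }|y_i|\ge0.6w,\\
\clip(2y_i)+o(w)&\text{always.}
\end{cases}
\end{equation}
If the cell leads to another cell, then $V_i$ sits there in the next round in each of two cases: the cut is sparse and the cell is not a subtractor; or both communities sit in the same amplifier or subtractor.
\end{lemma}

The first cell has center $1/2$. By \eqref{eq:typical}, both communities sit in it in round $0$.

\paragraph{Dense cut.}
Let $\theta=1-2\beta$, and let $k$ be the least integer with $\frac\beta2(2\theta)^k\ge\ell^2$. Then $k=O(\ell)$. A \emph{block} is a subtractor followed by $k$ amplifiers. The rule is a chain of $\lceil\ell^2\rceil+\lceil\ell\rceil$ blocks followed by a switch with outputs $0$ and $1$, with all cells inside $[0.4,0.6]$. A node with $s<1/4$ becomes blue, and a node with $s>3/4$ becomes red. Each block erases the common part of the two offsets and enlarges their difference.

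\begin{lemma}[Separation]\label{lem:dense}
Except with negligible probability, the communities reach the switch with offsets of opposite signs and of absolute value at least $w/5$.
\end{lemma}

One round later the configuration is $0$-clustered. Its fields are $\beta\le0.1$ and $1-\beta\ge0.9$. By Hoeffding's inequality, each further round changes it with negligible probability. This proves the first claim.

\paragraph{Sparse cut.}
All cells now lie in $[0.02,0.9]$. A node with $s>0.95$ becomes red. A node with $s<0.01$ follows the \emph{pair rule}: its next color is red if and only if at least two of its samples are red.

By \eqref{eq:mean} we have $|z_i-m_i|\le\beta+\nu=o(w)$. Hence \eqref{eq:amp} shows that in an amplifier, whatever the other community does,
\begin{equation}\label{eq:lock}
|y_i|\ge4(\beta+\nu)\quad\Longrightarrow\quad
y_i'\sgn y_i\ge\min\{1.5|y_i|,\,0.9w\}.
\end{equation}

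The \emph{toss} is a chain of $\lceil3\ell^3\rceil$ amplifiers, starting at $1/2$, followed by a switch. The branch that a community takes at this switch is its \emph{coin}, $0$ or $1$.

\begin{lemma}[Toss]\label{lem:toss}
Suppose that both communities have profile $1/2$ in some round. Except with negligible probability, both reach the switch of the toss with $|y_i|\ge w/5$. Their coins differ with probability at least $c_0-o(1)$.
\end{lemma}

Next we build a way to listen. Let $\varphi(t)=\Pb(\Bin(h,t)\ge2)$ and $N=\binom h2$, and fix $\bar p\in\{0.06,0.07\}$. Take successive preimages of $\bar p$ under $\varphi$, stopping at the first that is at most $16/N$. This gives a \emph{ramp} $p_0,\dots,p_J=\bar p$ with $p_{j+1}=\varphi(p_j)$. Put $\varepsilon=\beta/p_0$.

\begin{lemma}[Listening]\label{lem:listen}
We have $2^J=O(\ell)$, $\varepsilon=O(\ell^{-10})$ and $\beta+\nu=o(\varepsilon)$. Suppose that $V_i$ has constant profile $p_0$ in some round. In each of the following cases, $J$ rounds later $[q]_i=O(\ell^{-10})$ and $z_i$ is as stated.
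\begin{enumerate}
\item[(a)] If the other community has profile $p_0$ in the same round, then $z_i/\bar p-1=o(2^J\varepsilon)$.
\item[(b)] If the other community has profiles in $[0.02,0.9]$ throughout, then $2^J\varepsilon/250\le z_i/\bar p-1=O(2^J\varepsilon)$.
\end{enumerate}
\end{lemma}

After the ramp we place $\lceil2\ell\rceil$ amplifiers, the first centered at $\bar p\,(1+2^J\varepsilon/500)$, and then a switch. By Lemma~\ref{lem:listen}, a community leaving the ramp sits in the first amplifier. Its offset exceeds $4(\beta+\nu)$ in absolute value, and is negative in case (a) and positive in case (b). By \eqref{eq:lock}, the switch tells the two cases apart. In case (b) we say that the community \emph{hears}.

The two values of $\bar p$ give two such \emph{listeners}, numbered $0$ and $1$. They share the pair rule but lead to different cells. Each takes a fixed number $J+\lceil2\ell\rceil+1$ of rounds, which we call $H_0$ and $H_1$. A \emph{cycle} consists of the toss followed by one of two branches.
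\begin{itemize}
\item \emph{Coin $0$.} Run listener $0$. Then pass through one of two chains of $H_1$ idle cells, according to the result. Output $0$ if the community heard, and $1/2$ otherwise.
\item \emph{Coin $1$.} Pass through $H_0$ idle cells. Then run listener $1$. Output $1$ if the community heard, and $1/2$ otherwise.
\end{itemize}
A listener is entered by making its $p_0$ the output of the preceding cell. Both branches take $H_0+H_1$ rounds.

If the coins agree, the communities listen together and hear nothing, so they start a new cycle in the same round. If the coins differ, each listens while the other is idle. Then both hear, and in the same round one becomes all blue and the other all red. By Lemma~\ref{lem:toss}, this happens within $\lceil\ell^2\rceil$ cycles, hence within $O(\ell^5)$ rounds, except with negligible probability.

\begin{lemma}[Metastability]\label{lem:meta}
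Let $K=4nh^2\beta^2=O(\ell^{40})$. If one community is all red and the other has at most $K$ red nodes, the same holds in the next round, except with negligible probability.
\end{lemma}

A union bound over the rounds proves the second claim.
\end{proof}

\begin{corollary}[Message complexity]
Consider a two-clique graph with $\ell^{30}\le b\le n/10$, and let $K=\ell^{41}$. The least message cost at which a binary dynamics has a $(T,K)$-success with probability at least $0.51$ is
\[
\widetilde\Theta\big(n+\sqrt n\,d/b\big).
\]
The same holds with $1-1/n$ in place of $0.51$.
\end{corollary}

\begin{proof}
The initial coloring is $K$-clustered with negligible probability, so $T\ge1$. Since $\sqrt K\le b$, Theorem~\ref{thm:lower} forces $hT=\Omega(\sqrt n/b)$. As $d=\Theta(n)$, this is the lower bound. Theorem~\ref{thm:upper} gives the upper bound.
\end{proof}

\section{Conclusions and future work}

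On two cliques with a cut well below density $n^{-1/2}$, the constant failure probability of \TC{} is shared by every binary dynamics of comparable cost. Removing it costs a factor of about $d/(b\sqrt n)$ in messages, and this factor suffices once $b$ is polylogarithmic.

Several questions remain. Our lower bound is proved for cliques, and it may hold for all strongly expanding communities. Our upper bound leaves out sparse cuts with $b<\log^{30}n$. The rule that attains it depends on $n$ and $b/d$, treats the colors differently, and uses the random initialization to start its clock. We do not know which of these features are necessary. Finally, it uses many samples in few rounds. For a constant sample size, we do not know whether the number of rounds required by Theorem~\ref{thm:lower} is enough.

\appendix

\section{Omitted proofs of Section~\ref{sec:lower}}\label{app:lower}

In this appendix we fix a community and a color $\sigma$. The nodes of color $\bar\sigma$ in that community are the \emph{dissenters}, and $q_v$ is the fraction of all neighbors of $v$ that have color $\bar\sigma$. A node of color $\sigma$ changes color with probability $f(q_v)$, where $f(q)=\E\,g_\sigma(\Bin(h,q))$. Separating the samples with zero, one, and more occurrences of $\bar\sigma$ gives
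\begin{equation}\label{eq:birth}
(\alpha+\rho q)(1-hq)\le f(q)\le\alpha+\rho q+h^2q^2/2.
\end{equation}
A dissenter $v$ sees only $\sigma$ with probability at least $1-hq_v$. Therefore
\begin{equation}\label{eq:death}
\big|\Pb(v\text{ remains a dissenter})-(1-\delta)\big|\le hq_v.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:unstable}]
Let $\sigma$ be unstable, and start from any $K$-clustered configuration. Let $\tau$ be the first time at which the configuration is not $K$-clustered with the same orientation. By Markov's inequality, it suffices to show that $\E\tau\le8nT$.

Consider the community whose majority is $\sigma$, and let $Y$ count its dissenters. Before time $\tau$, each of its nodes has $q_v\le(K+b)/d\le\gamma$.

Suppose first that $\alpha>8K/n$. The number of new dissenters is a sum of independent indicators with mean at least $(n-K)\alpha(1-h\gamma)\ge4K$. By the Chernoff bound, it is at most $K$ with probability at most $e^{-9K/8}<1/2$. Thus $\E\tau\le2$.

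Suppose now that $\rho>\delta+1/T$. The nodes of color $\sigma$ in the community have at least $(n-K)Y$ edges to dissenters. They also have at least $b(n-2K)$ cut edges to nodes of color $\bar\sigma$. So the sum of their $q_v$ is at least
\[
\frac{(n-K)Y+b(n-2K)}d\ge(1-\gamma)Y+\frac14.
\]
By \eqref{eq:birth} and \eqref{eq:death}, given the current configuration,
\begin{align*}
\E Y'&\ge(1-\delta-h\gamma)Y+\Big(\delta+\frac1T\Big)(1-h\gamma)\Big((1-\gamma)Y+\frac14\Big)\\
&\ge\Big(1+\frac1T-5h\gamma\Big)Y+\frac1{8T}\ \ge\ Y+\frac1{8T}.
\end{align*}
We used $\delta+1/T\le2$ and $hT\gamma\le\eta^2$. Since $0\le Y\le n$, optional stopping gives $\E\tau\le8nT$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Let $p$ be the fraction of dissenters. Whatever the other community does, $q_v\le p+\beta$. If $p\le p_{\rm hi}$, then \eqref{eq:birth}, \eqref{eq:death} and stability give
\begin{align*}
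\E p'&\le p\big(1-\delta+h(p+\beta)\big)+\alpha+\rho(p+\beta)+h^2(p+\beta)^2/2\\
&\le(1+1/T)p+8K/n+2\beta+3h^2p^2+3h^2\beta^2\\
&\le(1+2/T)p+8\gamma.
\end{align*}
The last step uses $3h^2p\le1/T$ and $h^2\beta\le1$. Stop the process when $p$ exceeds $p_{\rm hi}$. After $T$ rounds, the stopped value has expectation at most $e^2(p_{\rm lo}+8\gamma T)$. By Markov's inequality and \eqref{eq:small}, it exceeds $p_{\rm hi}$ with probability at most $e^2(\eta^{2/3}+32\eta^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
We use the Hellinger distance $\mathsf H$ (Appendix~\ref{app:tools}). Fix a history and an undecided community. Let $\sigma$ be a majority color in it, and let $p\in(p_{\rm lo},1/2]$ be its fraction of dissenters. Since $pn>K\ge1$, there are at least two dissenters.

For a node $v$ of this community, let $u_v$ be the fraction of dissenters among its $n-1$ internal neighbors. Then
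\[
p/2\le u_v\le\min\{2p,3/4\},\qquad (1-\beta)u_v\le q_v\le(1-\beta)u_v+\beta.
\]
Let $\mathsf H_v$ be the distance between the laws of the next color of $v$ in the two processes. That color is obtained from $h$ independent samples by the same random map in both, so
\begin{equation}\label{eq:crude}
\mathsf H_v^2\le h\,\frac{(q_v-u_v)^2}{u_v(1-u_v)}\le\frac{8h\beta^2}{p}.
\end{equation}
The $pn$ dissenters therefore contribute at most $8nh\beta^2$ to $\sum_v\mathsf H_v^2$. If $p\ge1/(16h)$, the other nodes contribute at most $128nh^2\beta^2$.

It remains to treat a node of color $\sigma$ when $p<1/(16h)$. Here we use stability to improve on \eqref{eq:crude}. Every $y$ between $u_v$ and $q_v$ satisfies $p/4\le y\le3p$, because $\beta\le p_{\rm lo}<p$. Hence $hy\le1/4$ and $f(y)\le\alpha+hy\le1/2$. For two Bernoulli laws with parameters at most $1/2$, the outcome $0$ contributes no more to $\mathsf H^2$ than the outcome $1$. Thus
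\[
\mathsf H_v^2\le2\big(\sqrt{f(q_v)}-\sqrt{f(u_v)}\big)^2.
\]
We may assume that $f$ is not identically zero, so it is positive on $(0,1)$. For $X\sim\Bin(h,y)$ we have
\[
\frac{df}{dy}=\frac{\E[g_\sigma(X)(X-hy)]}{y(1-y)}.
\]
By the Cauchy--Schwarz inequality,
\[
\Big(\frac{d\sqrt f}{dy}\Big)^2\le\frac{\E[g_\sigma(X)(X-hy)^2]}{4y^2(1-y)^2}.
\]
In the numerator, $X=0$ contributes at most $h^2y^2$, and $X=1$ contributes at most $\rho y\le2y$. For $X\ge2$ we have $(X-hy)^2\le2X(X-1)$, so these values contribute at most $2h^2y^2$. The right side is therefore at most $3h^2+8/p$. By the mean value theorem, $\mathsf H_v^2\le2\beta^2(3h^2+8/p)$.

Since $h^2\le1/p_{\rm lo}$, in all cases the community contributes $O(n\beta^2/p_{\rm lo})$. A decided community contributes nothing. Nodes update independently given the history, so the squared distance between the laws of the two trajectories is
\[
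O(Tn\beta^2/p_{\rm lo})=O(n\beta^2h^2T^2\eta^{-2/3})=O(\eta^{4/3}).
\]
The total variation distance is at most its square root.
\end{proof}

\section{Omitted proofs of Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Every entry is within $n^{1/r}[f]_i=e^{3/\kappa}[f]_i$ of the minimizing constant. This gives the first claim. For the second, apply the Lipschitz function to that constant as well.

Let $\Pi$ be averaging over $V_i$. The operator $\bar P_i-\Pi$ has norm at most $\lambda$ on $L^2$ and at most $2$ on $L^\infty$. By Riesz--Thorin interpolation, its norm on $L^r$ is at most $2\lambda^{2/r}\le2e^{-6}<1/100$. It annihilates constants, so $[\bar P_if]_i\le[f]_i/100$. Averaging over the $b$ cut neighbors is a doubly stochastic map, so it preserves constants and has norm at most $1$ on $L^r$. On $V_i$, the vector $Pf$ combines these two averages with weights $1-\beta$ and $\beta$.
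\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:luck}]
Given the past, $\sqrt n\,\xi_1$ and $\sqrt n\,\xi_2$ are independent. Each is a normalized sum of $n$ independent centered indicators, with variance in $[0.0099,0.25]$. By the Berry--Esseen theorem, the condition in round $t$ holds with probability bounded away from zero. Given round $t$, Hoeffding's inequality bounds the probability of a later violation by $\sum_{j\ge1}4e^{-8j^2}<1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
By Lemma~\ref{lem:flat}, all fields on $V_i$ equal $c+y_i+o(w)$. Since $hw^2\ge\ell^2$, we have $|s-q_v|\le w/100$ except with negligible probability. In particular the sample lies in the cell. This proves the claims on idle cells and switches.

In an amplifier, $\pi_v'=c^++A(q_v)$, where $A(t)=\E\clip(2(\Bin(h,t)/h-c))$. If $|y_i|\le w/3$, truncation occurs with negligible probability. If $|y_i|\ge0.6w$, it fails to occur with negligible probability. In general,
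\[
|A(q_v)-\clip(2(q_v-c))|\le2\E|s-q_v|\le h^{-1/2}=o(w).
\]
Averaging over $V_i$ gives \eqref{eq:amp}. The monotone coupling of binomials shows that $A$ is $2$-Lipschitz.

For a sparse cut, $|z_i'-m_i'|\le\beta+\nu$, so $|y_i'|\le w+o(w)$. Lemma~\ref{lem:flat} and $q'=P\pi'+P\zeta'$ give
\[
[q']_i\le[q]_i/50+\beta+\ell/\sqrt d\le\ell^{-6}.
\]

Now let both communities sit in the same amplifier or subtractor, and put $R=\max_i[q]_i$. In an amplifier, $[P\pi']_i\le2(1/100+\beta)R\le R/2$. In a subtractor, $P\pi'=c^++(q-Pq)/4$, which gives the same bound. Hence $[q']_i\le R/2+\ell/\sqrt d\le\ell^{-6}$.

Finally, let $\bar x_i$ be the average of $x$ over $V_i$. Then $\bar x_1-z_1=\beta(\bar x_1-\bar x_2)$ and $y_1-y_2=\theta(\bar x_1-\bar x_2)$. So in a subtractor
\begin{equation}\label{eq:sub}
m_1'-c^+=-(m_2'-c^+)=\frac{\beta(y_1-y_2)}{4\theta}.
\end{equation}
For both types of cell $|m_i'-c^+|\le w$, and \eqref{eq:mean} gives $|y_i'|\le w+\nu$.
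\end{proof}

When both communities sit in the same cell, write
\[
S=\frac{y_1+y_2}2,\qquad D=\frac{y_1-y_2}2,\qquad \xi_\pm=\frac{\xi_1\pm\xi_2}2.
\]
By \eqref{eq:mean}, \eqref{eq:amp} and \eqref{eq:sub},
\begin{align}
S'&=\xi_+',& D'&=\tfrac\beta2D+\theta\xi_-'&&\text{in a subtractor},\label{eq:SDsub}\\
S'&=2S+\xi_+',& D'&=2\theta D+\theta\xi_-'&&\text{in an amplifier with }|y_1|,|y_2|\le w/3.\label{eq:SDamp}
\end{align}
By \eqref{eq:typical}, the noise terms here are at most $\nu$ in absolute value.

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
By Lemma~\ref{lem:cell}, the communities move through the chain together. The choice of $k$ gives $(2\theta)^k\le4\ell^2/\beta$. For $\beta\le1/10$ we have $\log(1/\theta)\le5\beta\log(2\theta)$, so $\theta^{-k}\le(4\ell^2/\beta)^{5\beta}=O(\ell)$. Therefore
\begin{equation}\label{eq:common}
2^k\nu=O\big(\ell^4/(\beta\sqrt n)\big)=O(\ell^{-6})=o(w).
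\end{equation}
Call a block \emph{linear} if $|y_1|,|y_2|\le w/3$ in each of its amplifiers.

\emph{A block that is not linear ends with $|D|\ge w/4$ and $S=o(w)$.}
Consider its first amplifier in which an offset exceeds $w/3$ in absolute value. There $S=o(w)$ by \eqref{eq:SDsub}--\eqref{eq:common}, and so $|D|\ge w/3-o(w)$. Since $\clip$ is odd and Lipschitz, each of the next two steps, as far as the block extends, keeps $S=o(w)$ and maps $|D|$ to $\theta\min\{2|D|,w\}+o(w)$. As $\theta\ge0.8$, after two steps the offsets have opposite signs and exceed $0.6w$ in absolute value. For the rest of the block, the second case of \eqref{eq:amp} gives $|D|=\theta w+O(\nu)$ and $S=O(\nu)$.

\emph{Linear blocks enlarge $D$.}
Put $\Delta=(2\theta)^k/\sqrt n$, so that $n^{-1/2}\le\Delta=o(w)$. A linear block satisfies
\[
D_{\rm end}=\tfrac\beta2(2\theta)^kD_{\rm start}+O(\ell\Delta).
\]
If $|D_{\rm start}|\ge\Delta$, this gives $|D_{\rm end}|\ge\ell\,|D_{\rm start}|$. Since always $|D|\le3w/2$, a block that follows a nonlinear block is nonlinear too.

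\emph{Some block is not linear.}
To each block attach the window of the $k+1$ rounds that its cells produce, with signs $(\sigma,-\sigma)$, where $\sigma$ is the sign of $D_{\rm start}$ (either sign if it is zero). By Lemma~\ref{lem:luck}, one of the first $\lceil\ell^2\rceil$ windows is lucky, except with negligible probability. If that block is linear, \eqref{eq:discount} gives $|D_{\rm end}|\ge88\theta\Delta\ge\Delta$. The next $\lceil\ell\rceil$ blocks cannot then all be linear.

It follows that the last block is not linear, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:toss}]
Divide the toss into windows of $\lceil\ell\rceil$ rounds. The first begins with the round of profile $1/2$, in which $S=\xi_+$ and $D=\theta\xi_-$. Note that $\theta^{\ell}=1-o(1)$ and $1.9^{\ell-1}>\sqrt n$.

With probability at least $c_0$, the first window is lucky for $(+,-)$. Then, after $j$ steps governed by \eqref{eq:SDamp}, inequality \eqref{eq:discount} gives
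\[
\sqrt n\,|S|\le17\cdot2^j,\qquad \sqrt n\,D\ge88\theta(2\theta)^j\ge80\cdot2^j.
\]
So some offset exceeds $w/3$ in absolute value within the window. The first time this happens we have $D\ge4|S|$, hence $y_1\ge w/5$ and $y_2\le-w/5$. By \eqref{eq:lock}, the coins differ.

It remains to show that both offsets become large in almost every run. Suppose that both are at most $w/3$ in absolute value just before a window, and take both signs equal to the sign of $S$. If the window is lucky, then $|S|\ge88\cdot2^j/\sqrt n$ in its round $j$, for as long as \eqref{eq:SDamp} applies. So an offset leaves $[-w/3,w/3]$. By Lemma~\ref{lem:luck}, this happens within $\lceil\ell^2\rceil$ windows, except with negligible probability.

Say that this offset is $y_1$. By \eqref{eq:lock}, from two rounds later on it has a fixed sign and $|y_1|\ge0.6w$. While $|y_2|\le w/3$, we then have
\[
y_2'-y^*=2(1-\beta)(y_2-y^*)+(M\xi')_2,\qquad y^*=-\frac{\beta w\sgn y_1}{\theta}.
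\]
The noise term is a convex combination of $\xi_1'$ and $\xi_2'$. So a window that is lucky with both signs equal to that of $y_2-y^*$ drives $y_2$ out of $[-w/3,w/3]$. One occurs within $\lceil\ell^2\rceil$ further windows, except with negligible probability. The toss contains $(3-o(1))\ell^2$ windows, and \eqref{eq:lock} keeps both offsets large until its end.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:listen}]
\emph{The ramp.}
We write $\dot\varphi,\ddot\varphi$ for the derivatives of $\varphi$. We have $\dot\varphi(t)=2Nt(1-t)^{h-2}$, that is, $t\dot\varphi(t)=2\Pb(\Bin(h,t)=2)$. For $0<t\le1/h$ it follows that
\begin{equation}\label{eq:phi}
(1-ht)Nt^2\le\varphi(t)\le Nt^2,\qquad
2(1-ht)\le\frac{t\dot\varphi(t)}{\varphi(t)}\le2,\qquad |\ddot\varphi(t)|\le2N.
\end{equation}
Since $\varphi$ is increasing and $\varphi(1/(2h))\to1-\frac32e^{-1/2}>0.09$, all iterated preimages of $\bar p$ are at most $1/(2h)$. Thus $u_j=Np_j$ satisfies $u_j^2/2\le u_{j+1}\le u_j^2$. So the construction stops, and
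\[
4<u_0\le16,\qquad p_{j+1}\ge2p_j,\qquad 2^{2^J}\le u_J\le N.
\]
In particular $2^J=O(\ell)$ and $\sum_{j<J}hp_j\le1$. Let $L_j=p_j\dot\varphi(p_j)/p_{j+1}$. By \eqref{eq:phi}, and because $1-t\ge4^{-t}$ on $[0,1/2]$,
\begin{equation}\label{eq:gain}
1\le L_j\le2,\qquad \prod_{j<J}L_j\ge2^J/4.
\end{equation}

\emph{Signal and noise.}
We have
\[
\varepsilon=\Theta(\beta h^2)=\Theta\Big(\ell^{20}\Big(\beta+\frac1{\beta n}\Big)\Big).
\]
Since $\beta n\ge b/2\ge\ell^{30}/2$ and the cut is sparse, $\varepsilon=O(\ell^{-10})$. Since $\beta+1/(\beta n)\ge2/\sqrt n$, we also have $\beta+\nu=o(\varepsilon)$. Finally,
\begin{equation}\label{eq:snr}
\frac{\ell^2}{p_0d}=\frac{\ell^2\varepsilon}{b}\le\ell^{-28}\varepsilon,\qquad
\frac{\ell}{\sqrt{p_0n}}=\frac{\ell\,\varepsilon}{\sqrt{\beta n\varepsilon}}=O(\ell^{-9}\varepsilon).
\end{equation}
In particular $p_0\ge\ell^2/d$ and $p_0\ge\ell^2/n$.

\emph{Following the ramp.}
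Count rounds from the one with profile $p_0$. In round $j$ let
\[
\delta_j=z_i/p_j-1,\qquad R_j=[q]_i/p_j,\qquad \iota_j=\beta m_{3-i}/p_j\in[0,\varepsilon].
\]
Put $R_*=\varepsilon+3\ell/\sqrt{p_0d}$. By \eqref{eq:snr}, $R_*=O(\ell^{-10})$ and $R_*^2=o(\varepsilon)$. We show by induction that $R_j\le2R_*$ and
\begin{equation}\label{eq:ramp}
\delta_0=\iota_0+o(\varepsilon),\qquad \delta_{j+1}=L_j\delta_j+\iota_{j+1}+o(\varepsilon),
\end{equation}
with error terms uniform in $j$. Round $0$ follows from \eqref{eq:mean}, \eqref{eq:typical} and \eqref{eq:snr}.

Assume the claims up to round $j<J$. They give $|\delta_j|\le2^{j+2}\varepsilon=O(\ell\varepsilon)$, so $\delta_j^2=o(\varepsilon)$. By Lemma~\ref{lem:flat}, all fields on $V_i$ lie in $[0,2p_j]\subseteq[0,1/h]$. Hence the pair rule applies except with negligible probability, and $\pi_v'=\varphi(q_v)$.

On $[0,2p_j]$, the function $\varphi$ is at most $8p_{j+1}$ and has Lipschitz constant at most $4Np_j\le8p_{j+1}/p_j$. As $\beta\le p_0$, we get $P\pi'\le9p_{j+1}$ on $V_i$. Lemma~\ref{lem:flat} and \eqref{eq:typical} now give
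\[
R_{j+1}\le0.08R_j+\frac{\beta}{p_{j+1}}+\frac{3\ell}{\sqrt{p_{j+1}d}}\le2R_*.
\]
Expanding $\varphi$ at $p_j$, averaging over $V_i$, and using $Np_j^2\le2p_{j+1}$, we obtain
\[
\frac{m_i'}{p_{j+1}}=1+L_j\delta_j+O(\delta_j^2+R_j^2)=1+L_j\delta_j+o(\varepsilon).
\]
In \eqref{eq:mean}, the factor $1-\beta$ changes this by $O(\beta)=o(\varepsilon)$. The other community adds $\iota_{j+1}$, and the noise adds at most $3\ell/\sqrt{p_0n}=o(\varepsilon)$ in absolute value. This completes the induction.

\emph{The two cases.}
In case (a) the induction applies to both communities, so $\iota_j\le8\beta=o(\varepsilon)$. Then \eqref{eq:ramp} gives $\delta_J=o(2^J\varepsilon)$. In case (b) we have $\iota_0\ge\varepsilon/50$, and all $\iota_j$ are nonnegative. Then \eqref{eq:gain} and \eqref{eq:ramp} give
\[
\big(1/200-o(1)\big)2^J\varepsilon\le\delta_J\le2^{J+2}\varepsilon.\qedhere
\]
\end{proof}

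\begin{proof}[Proof of Lemma~\ref{lem:meta}]
The fields of the red community are at least $1-\beta$, so it stays all red except with negligible probability. Let the other community be $V_2$. Its fields are at most $\beta+K/d=o(1)$, so all its nodes follow the pair rule except with negligible probability.

Let $x$ now denote the coloring of $V_2$ alone. Each column of $\bar P_2$ has Euclidean norm $a^{-1/2}$, so $\|\bar P_2x\|_2^2\le K^2/a$. Since $q_v\le\beta+(\bar P_2x)_v$, the expected number of nodes of $V_2$ with at least two red samples is at most
\[
\frac{h^2}2\sum_{v\in V_2}q_v^2\le h^2\Big(n\beta^2+\frac{K^2}a\Big)=K\Big(\frac14+\frac{h^2K}a\Big).
\]
We claim that $h^2K/a=o(1)$. If $\beta>n^{-1/2}$, then $h$ and $K$ are polylogarithmic while $a=n^{\Omega(1)}$. Otherwise $K=O(\ell^{20})$ and $h^2/a=O(\ell^{20}/(\beta nb))=O(\ell^{-40})$.

So the expectation is at most $K/2$. As $K\ge4\ell^{20}$, the Chernoff bound shows that the count exceeds $K$ with negligible probability.
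\end{proof}

\section{Mathematical tools}\label{app:tools}

\paragraph{Hellinger distance.}
For laws $\mu,\tilde\mu$ on a finite set, let
\[
\mathsf H^2(\mu,\tilde\mu)=\sum_\omega\big(\sqrt{\mu(\omega)}-\sqrt{\tilde\mu(\omega)}\big)^2.
\]
The total variation distance is at most $\mathsf H$. The quantity $\mathsf H^2$ is subadditive over product laws, and it does not increase when the same random map is applied to both laws.

Suppose that two processes have the same initial law, and that their next-step laws satisfy $\mathsf H^2\le\epsilon\le2$ after every history. Then their laws over $T$ steps satisfy $\mathsf H^2\le T\epsilon$. Indeed, summing out the last step repeatedly shows that $\sum\sqrt{\mu\tilde\mu}=1-\mathsf H^2/2$ is at least $(1-\epsilon/2)^T$.

\paragraph{Concentration.}
Let $X$ be a sum of $k$ independent indicators with mean $\mu$. Hoeffding's inequality states that $\Pb(|X-\mu|\ge t)\le2e^{-2t^2/k}$. The Chernoff bounds state that $\Pb(X\le(1-t)\mu)\le e^{-t^2\mu/2}$ for $t\in[0,1]$, and that $\Pb(X\ge2U)\le e^{-U/3}$ for $U\ge\mu$.

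Let $Z$ be a convex combination of independent indicators with weights at most $1/k$, and let $U\ge\max\{\E Z,\ell^2/k\}$. Its variance is at most $U/k$, so Bernstein's inequality gives
\[
\Pb\big(|Z-\E Z|>\ell\sqrt{U/k}\big)\le2e^{-3\ell^2/8}.
\]

\paragraph{Berry--Esseen theorem.}
Let $X$ be a sum of independent centered variables bounded by $1$ in absolute value, with total variance $v$. The distribution function of $X/\sqrt v$ is uniformly within $O(v^{-1/2})$ of the standard normal one.

\paragraph{Riesz--Thorin interpolation.}
For a matrix $B$ and $r\ge2$,
\[
\|B\|_{r\to r}\le\|B\|_{2\to2}^{2/r}\,\|B\|_{\infty\to\infty}^{1-2/r}.
\]

\end{document}
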